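# Sharp Thresholds for the Forcing Term in an Inexact Sequential Quadratic Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact sequential quadratic optimization algorithm of Curtis, Johnson, Robinson, and Wächter asks its subproblem solver to reduce a Euclidean residual by a factor $\kappa$, and its theory allows any $\kappa\in(0,1)$. We show that two basic guarantees require $\kappa$ to shrink with the number $M$ of constraints active at limit points. Iterates and Hessian approximations are assumed bounded.

For consistent affine constraints, $M\ge2$, and a mild restriction on two parameters, all limit points are KKT points if $\kappa<1/(2\sqrt{M-1})$. For every $\kappa$ above this threshold, the algorithm can converge to a nonoptimal point of a linear program. For nonlinear constraints, a threshold of the same order suffices when the limit points are feasible and satisfy a local error bound, which is weaker than the Mangasarian–Fromovitz condition required previously.

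Convergence to a regular solution of an equality constrained problem is guaranteed to be R-linear if and only if $\kappa<1/\sqrt M$. Otherwise, the worst-case error in the penalty function is of order $1/k$. One active inequality can cause this slow rate for every $\kappa$. An added complementarity test restores both guarantees for all $\kappa\in(0,1)$.

**Key words.** sequential quadratic optimization, inexact Newton methods, forcing terms, exact penalty functions, error bounds

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction

We determine how accurately the subproblems must be solved in the inexact sequential quadratic optimization (iSQO) algorithm of Curtis, Johnson, Robinson, and Wächter [7] for the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c^i(x)=0\ \ (i\in\mathcal E),\qquad c^i(x)\le0\ \ (i\in\mathcal I),\tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. The algorithm measures progress with the $\ell_1$ penalty function

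$$\phi(x,\mu):=\mu f(x)+v(x),\qquad v(x):=h(c(x)),\qquad h(z):=\sum_{i\in\mathcal E}|z^i|+\sum_{i\in\mathcal I}\max\{z^i,0\}.$$

It measures the accuracy of a subproblem solution with a Euclidean residual, which must be reduced by a fixed factor $\kappa$, the *forcing term*.

For nonlinear equations, every $\kappa<1$ gives local linear convergence [10]. The global theory in [7] also holds for every $\kappa<1$. However, it gives no rate, and it yields Karush–Kuhn–Tucker (KKT) points only if the penalty parameter $\mu$ stays away from zero. This is proved under the Mangasarian–Fromovitz constraint qualification (MFCQ), which one redundant linear constraint can destroy. Since the algorithm is meant to be useful for large problems, we ask whether a fixed forcing term suffices for problems of every size.

It does not. Let $M$ bound the number of constraints, including equalities, that are active at a limit point. Let $\epsilon,\tau\in(0,1)$ be the steering parameters of the algorithm. For runs with bounded iterates and Hessian approximations, we prove the following.

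1. **Affine constraints.** If the constraints are affine and consistent, $M\ge2$, $\tau\le1-\epsilon$, and $\kappa<1/(2\sqrt{M-1})$, then every limit point is a KKT point (Corollary 3.10). If $\kappa>1/(2\sqrt{M-1})$, then a run that passes all tests can converge to a nonoptimal point of a linear program (Theorem 4.1).
2. **Nonlinear constraints.** If the limit points are feasible and satisfy a local error bound, then they are KKT points whenever $\kappa<(1-\epsilon)/(2\sqrt M)$ (Theorem 3.9).
3. **Rates.** Suppose the iterates converge to a solution that is regular in the sense of Assumption 3.12. Then the error in $\phi$ is $O(1/k)$. Convergence is R-linear if no inequality is active and $\kappa<1/\sqrt M$ (Theorem 3.15). The rate $1/k$ is attained with $M$ equalities for every $\kappa\ge1/\sqrt M$, and with one inequality for every $\kappa$ (Theorem 4.2).
4. **A remedy.** With one additional test, which still permits inexact solutions, the positive results hold for every $\kappa\in(0,1)$, and the linear rate extends to active inequalities.

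The factor $\sqrt M$ comes from comparing the $\ell_1$ and Euclidean norms. The factor $2$ comes from dependent constraints. They allow a multiplier to sit at its bound, where the residual ignores the violation of the corresponding constraint. Half of the total violation can be hidden in this way.

The closest earlier results concern penalty methods with steering rules, using exact [4, 6] or inexact [5, 7] subproblem solutions. These analyses exclude a vanishing penalty parameter by means of the MFCQ. For inexact methods with rank-deficient equality constraints, the guarantees in [8, 16] that need no constraint qualification concern the infeasibility measure. For a safeguarded augmented Lagrangian method, bounded multipliers are obtained in [15] under a condition closely related to the error bound. Linear rates are known for exact subproblem solutions [1], and for sufficiently accurate Krylov solves with unit steps [2]. We know of no earlier sharp threshold for the forcing term of a penalty method.

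Two of our ingredients have precedents. The link between error bounds and exact penalties is classical [3], and Lemma 3.6 adapts the argument that a sharp weakly convex function has no other stationary points near its minimizers [9]. The use of a complementarity gap to stop the subproblem solver follows Burke, Curtis, Wang, and Wang [5], although our test differs from theirs.

Section 2 states the algorithm and the additional test. Section 3 proves the positive results, and section 4 shows that the thresholds are sharp. Section 5 records what remains open.

*Notation.* Subscripts are iteration numbers, superscripts are components, $\|\cdot\|$ is the Euclidean norm, and $e$ is a vector of ones. We write $g:=\nabla f$ and $J:=\nabla c$, so the columns of $J$ are the constraint gradients. For feasible $x$, let $\mathcal A(x):=\{i:c^i(x)=0\}$. The letter $C$ denotes positive constants that are independent of $k$ and may change from line to line.

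## 2. Algorithm descriptions

Let $b^i:=-1$ for $i\in\mathcal E$ and $b^i:=0$ for $i\in\mathcal I$. Multipliers lie in the box $Y:=\prod_i[b^i,1]$, and $h(z)=\max_{y\in Y}y^Tz$. For $y\in Y$, define

$$\pi^i(z,y):=\begin{cases}\min\{z^i,\,1-y^i\}&\text{if }z^i\ge0,\\ \min\{-z^i,\,y^i-b^i\}&\text{if }z^i<0,\end{cases}\qquad\quad \chi(z,y):=h(z)-y^Tz\ge0.$$

Both measure complementarity. The $i$th term of $\chi$ is the product of the two numbers whose minimum is $\pi^i$. The model reduction and the norms of the residuals in [7] are

$$\begin{aligned}\Delta l_k(d,\mu)&:=-\mu g_k^Td+v_k-h(c_k+J_k^Td),\\ \rho_k(d,y,\mu,H)&:=\big\|\big(\mu g_k+Hd+J_ky,\ \pi(c_k+J_k^Td,y)\big)\big\|,\\ \rho(x,y,\mu)&:=\big\|\big(\mu g(x)+J(x)y,\ \pi(c(x),y)\big)\big\|.\end{aligned}$$

If $v(x)=0$, $\mu>0$, and $\rho(x,y,\mu)=0$, then $x$ is a KKT point with multiplier $y/\mu$.

### 2.1. The iSQO algorithm

We restate [7, Algorithm 2] in this notation. Its constants are $\theta>0$, $\ \kappa,\epsilon,\tau,\delta,\gamma,\eta,\lambda,\zeta,\psi\in(0,1)$, and $\beta\in(0,\epsilon)$. An iterate consists of $x_k$, two multipliers $y_k',y_k''\in Y$, and $\mu_k>0$. Put

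$$r_k':=\rho(x_k,y_k',\mu_k),\qquad r_k'':=\rho(x_k,y_k'',0).$$

The solver approximately minimizes $-\Delta l_k(d,\mu)+\frac12d^THd$. For $(\mu,H)=(\mu_k,H_k')$ it returns a *penalty pair* $(d',y')$. For $(\mu,H)=(0,H_k'')$ it returns a *feasibility pair* $(d'',y'')$. The symmetric matrix $H$ is shifted when necessary, so that every returned pair satisfies

$$y\in Y\quad\text{and}\quad d^THd\ge2\theta\|d\|^2.\tag{2.1}$$

There are four termination tests.

- **Test 1.** $\rho_k(d',y',\mu_k,H_k')\le\kappa\max\{r_k',r_k''\}$ and $\Delta l_k(d',\mu_k)\ge\theta\|d'\|^2>0$.
- **Test 2.** Test 1 holds and $\rho_k(d',y',\mu_k,H_k')\le\kappa r_k''$. If $\Delta l_k(d',0)<\epsilon v_k$, then $\|y'\|_\infty\ge\lambda(\epsilon-\beta)$. If $\Delta l_k(d',\mu_k)<\beta\Delta l_k(d',0)$, then $\|y'\|_\infty\ge\lambda\mu_kg_k^Td'/v_k$.
- **Test 3.** $\rho(x_k,y',\mu_k)\le\kappa r_k'$. If $r_k'<\zeta r_k''$, then $\|y'\|_\infty\ge\psi$.
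- **Test 4.** $\rho_k(d'',y'',0,H_k'')\le\kappa r_k''$ and $\max\{\Delta l_k(d',\mu_k),\Delta l_k(d'',0)\}\ge\theta\|d''\|^2$.

Each iteration falls into one of six scenarios.

| Scenario | Conditions | $d_k$ | $\mu_{k+1}$ |
|---|---|---|---|
| 1 | $r_k'=0<v_k$ | $0$ | $\delta\mu_k$ |
| 2 | Test 1 and $\Delta l_k(d',\mu_k)\ge\epsilon v_k$ | $d'$ | $\mu_k$ |
| 3 | Tests 1, 4 and $\Delta l_k(d',\mu_k)\ge\epsilon\Delta l_k(d'',0)$ | $d'$ | $\mu_k$ |
| 4 | Tests 2, 4 | $\tau_kd'+(1-\tau_k)d''$ | by (2.2) |
| 5 | Test 3 and $r_k'\ge\zeta r_k''$ | $0$ | $\mu_k$ |
| 6 | Test 3 and $r_k'<\zeta r_k''$ | $0$ | $\delta\mu_k$ |

In Scenario 4, $\tau_k$ is the largest number in $[0,1]$ for which $\Delta l_k(d_k,0)\ge\epsilon\Delta l_k(d'',0)$, and

$$\mu_{k+1}:=\begin{cases}\mu_k&\text{if }\Delta l_k(d_k,\mu_k)\ge\beta\Delta l_k(d_k,0)\text{ and }\tau_k\ge\tau,\\ \delta\mu_k&\text{if }\Delta l_k(d_k,\mu_k)\ge\beta\Delta l_k(d_k,0)\text{ and }\tau_k<\tau,\\ \min\Big\{\delta\mu_k,\frac{(1-\beta)\Delta l_k(d_k,0)}{g_k^Td_k+\theta\|d_k\|^2}\Big\}&\text{otherwise.}\end{cases}\tag{2.2}$$

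The algorithm stops if $r_k'=v_k=0$ or $r_k''=0<v_k$. Otherwise it takes the first scenario that applies, trying Scenario 1 and then the following stages.

1. Obtain a penalty pair passing Test 1 or 3. Try Scenario 2.
2. If Test 1 holds, obtain a feasibility pair passing Test 4. Try Scenarios 3 and 5.
3. Obtain a penalty pair passing Test 2 or 3 and, if Test 1 holds, a feasibility pair passing Test 4. Try Scenarios 3, 4, 5, and 6.

Then $x_{k+1}:=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest of $1,\gamma,\gamma^2,\dots$ that reduces $\phi(\cdot,\mu_{k+1})$ by at least $\eta\alpha_k\Delta l_k(d_k,\mu_{k+1})$.

The multiplier $y_{k+1}'$ is $y'$ in Scenarios 2–5 and $y_k'$ otherwise. The candidate for $y_{k+1}''$ is $y''$ in Scenarios 3 and 4, and $y_k''$ in Scenarios 2 and 5. In Scenarios 1 and 6 it is whichever of $y_k'$ and $y_k''$ has the smaller value of $\rho(x_k,\cdot,0)$. The candidate is replaced by $0$ if this does not increase $\rho(x_{k+1},\cdot,0)$. Together with the initialization, this gives

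$$r_k''\le\rho(x_k,0,0)\le v_k\quad\text{for all }k.\tag{2.3}$$

Scenario 4 is reached only after Scenario 3 has failed. Since $\Delta l_k(\cdot,0)\le v_k$, Tests 1 and 4 then give

$$0<\theta\|d'\|^2\le\Delta l_k(d',\mu_k)<\epsilon\Delta l_k(d'',0)\quad\text{and}\quad\theta\|d''\|^2\le\Delta l_k(d'',0)\le v_k.\tag{2.4}$$

As in [7, Assumptions 3.2 and 3.3], the solver may be any method that can deliver arbitrarily accurate pairs. For penalty pairs and fixed $H$, this means the following. If $x_k$ is stationary for $\phi(\cdot,\mu_k)$, the solver can make $\rho(x_k,y',\mu_k)$ arbitrarily small. Otherwise, it can make $\rho_k(d',y',\mu_k,H)$ arbitrarily small with $\Delta l_k(d',\mu_k)\ge\frac12d'^THd'$.

### 2.2. An additional test

Our remedy requires every penalty pair returned by the solver to pass the following test as well. It uses only vectors that are already needed for the residual.

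> **Gap Test.**
> (a) If the pair passes Test 1, then $\chi(c_k+J_k^Td',y')\le(1-\epsilon)\Delta l_k(d',\mu_k)$.
> (b) If the pair is requested in stage 3 and fails Test 2, then $c_k^Ty'\ge\psi v_k$.

A run that uses this test is still a run of iSQO. The next lemma shows that the test leaves room for inexactness.

**Lemma 2.1.** *In each request for a penalty pair, all sufficiently accurate pairs pass both the requested termination test and the Gap Test.*

*Proof.* The proofs of [7, Lemmas 3.5, 3.7, and 3.9] show that sufficiently accurate pairs pass Test 3 if $x_k$ is stationary for $\phi(\cdot,\mu_k)$. Otherwise they pass Test 1, and also Test 2 in stage 3. The same proofs show that $v_k>0$ in stage 3. Note that

$$\chi(z,y)\le\max\{2,\|z\|_\infty\}\,\|\pi(z,y)\|_1.$$

If $x_k$ is stationary, then $\Delta l_k(\cdot,\mu_k)\le0$, so (a) is vacuous. Moreover, $c_k^Ty'=v_k-\chi(c_k,y')$ tends to $v_k$ as the residual vanishes, which gives (b).

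If $x_k$ is not stationary, then (b) is eventually vacuous. The vectors $d'$ are bounded because $\theta\|d'\|^2\le\Delta l_k(d',\mu_k)$. As the residual vanishes they stay away from zero, since otherwise $x_k$ would be stationary. Thus the left side of (a) tends to zero while its right side stays away from zero. ∎

## 3. Convergence analysis

The following assumption is in force throughout this section.

**Assumption 3.1.** *The first derivatives of $f$ and $c$ are locally Lipschitz continuous. The run is infinite, and $\{x_k\}$ and the Hessian approximations are bounded.*

Tests 1 and 4 then bound the search directions, so the hypotheses of [7, section 3.2] hold on a large ball. We use the following results from that section.

**Lemma 3.2** ([7, Lemmas 3.20, 3.22, and 3.23]). *We have $r_k'\to0$ and $r_k''\to0$. The vectors $d'$ used in Scenarios 2–4 and the vectors $d''$ used in Scenarios 3 and 4 tend to zero.*

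Our basic tool rounds an approximately complementary pair to an exactly complementary one.

**Lemma 3.3.** *Given $z\in\mathbb R^m$ and $y\in Y$, let $S:=\{i:\pi^i(z,y)=|z^i|\}$. For $i\in S$, put $(\hat z^i,\hat y^i):=(0,y^i)$. For $i\notin S$, put $\hat z^i:=z^i$, and let $\hat y^i$ be $1$ if $z^i>0$ and $b^i$ if $z^i<0$. Then $\hat y\in Y$, $\chi(\hat z,\hat y)=0$, and*

$$\|z-\hat z\|^2+\|y-\hat y\|^2=\|\pi(z,y)\|^2,\qquad \chi(z,\hat y)\le2\sum_{i\in S}|z^i|\le2\sqrt{|S|}\,\|\pi(z,y)\|.\tag{3.1}$$

*Proof.* If $i\notin S$, then $z^i\neq0$, $\pi^i(z,y)=|y^i-\hat y^i|$, and the $i$th terms of $\chi(z,\hat y)$ and $\chi(\hat z,\hat y)$ vanish. If $i\in S$, then $\pi^i(z,y)=|z^i-\hat z^i|$, the $i$th term of $\chi(\hat z,\hat y)$ vanishes, and that of $\chi(z,\hat y)$ is at most $2|z^i|$. The last inequality is the Cauchy–Schwarz inequality. ∎

### 3.1. Global convergence

We replace the MFCQ by the following condition.

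**Definition 3.4.** *Let $X$ be the feasible set. The error bound holds at $x_*\in X$ if there is $\Gamma>0$ such that $\operatorname{dist}(x,X)\le\Gamma v(x)$ for all $x$ near $x_*$.*

The error bound holds under the MFCQ [17], and at every feasible point when $c$ is affine [14].

Call a triple $(d,y,\mu)$ with $\mu\in\{\mu_k,0\}$ *accurate* if, for the corresponding matrix $H\in\{H_k',H_k''\}$, it satisfies (2.1) and

$$\rho_k(d,y,\mu,H)\le\kappa v_k,\qquad\theta\|d\|^2\le v_k.$$

Every reduction of the penalty parameter comes with such a triple.

**Lemma 3.5.** *If $\mu_{k+1}<\mu_k$, then $v_k>0$ and one of the following holds.*

(a) *Some triple $(0,y,\mu_k)$ is accurate. If the Gap Test is used, it also satisfies $\chi(c_k,y)\le(1-\psi)v_k$.*

(b) *Scenario 4 occurs, and $(d',y',\mu_k)$ and $(d'',y'',0)$ are accurate.*

*Proof.* In Scenario 1, take $y=y_k'$. Then the residual and $\chi(c_k,y)$ both vanish.

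In Scenario 6, take $y=y'$. By (2.3), $\rho(x_k,y',\mu_k)\le\kappa r_k'<\kappa\zeta r_k''\le\kappa v_k$. This scenario is reached only in stage 3 and only if Test 2 fails, so part (b) of the Gap Test applies.

In Scenario 4, the claim follows from Tests 2 and 4, (2.3), and (2.4). ∎

Let $\xi_k:=\mu_k+\sqrt{v_k}$. For an accurate triple we write $z:=c_k+J_k^Td$ and take $S$ and $\hat y$ from Lemma 3.3. The next lemma shows that the model reduction is nearly $v_k$ or larger, apart from the complementarity gap.

**Lemma 3.6.** *Suppose that the error bound holds at $x_*$, that $x_k$ is sufficiently close to $x_*$, and that $(d,y,\mu)$ is accurate. Then $S$ and the support of $\hat y$ lie in $\mathcal A(x_*)$. For both $w=y$ and $w=\hat y$,*

$$\mu g_k^Td+w^Tz+2\theta\|d\|^2\le C(\mu+v_k+\|d\|)\,v_k,\tag{3.2}$$

$$\Delta l_k(d,\mu)\ge v_k-\chi(z,w)-C\xi_kv_k.\tag{3.3}$$

*Proof.* Since $\theta\|d\|^2\le v_k$, the vector $z$ is close to $c(x_*)$. For $i\notin\mathcal A(x_*)$, the component $z^i$ is therefore negative and bounded away from zero, while $\pi^i(z,y)\le v_k$ is small. Hence $i\notin S$ and $\hat y^i=0$.

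Let $x_k+p$ be a feasible point nearest to $x_k$. Then $\|p\|\le\Gamma v_k$ and

$$w^T(c_k+J_k^Tp)\le h(c_k+J_k^Tp)\le v(x_k+p)+C\|p\|^2\le Cv_k^2.$$

By accuracy and (3.1), the vector $q:=\mu g_k+Hd+J_kw$ has norm at most $Cv_k$. Expanding $q^T(d-p)$ gives

$$\mu g_k^Td+w^Tz+d^THd=q^T(d-p)+\mu g_k^Tp+p^THd+w^T(c_k+J_k^Tp).$$

Each term on the right is at most $C(\mu+v_k+\|d\|)v_k$, so (2.1) yields (3.2). Finally,

$$\Delta l_k(d,\mu)=v_k-\chi(z,w)-(\mu g_k^Td+w^Tz)$$

and $\mu+v_k+\|d\|\le C\xi_k$, which proves (3.3). ∎

For affine constraints, the objective and the constraint violation can be controlled separately. This is what produces the sharp constant.

**Lemma 3.7.** *Suppose that $c$ is affine, $x_*$ is feasible, and $M\ge\max\{2,|\mathcal A(x_*)|\}$ is an integer. If $\mu_k+\|x_k-x_*\|$ is sufficiently small, then every accurate triple satisfies*

$$\mu_kg_k^Td\le C\xi_kv_k\quad\text{and}\quad\Delta l_k(d,0)\ge\big(1-2\kappa\sqrt{M-1}-C\xi_k\big)v_k.\tag{3.4}$$

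*Proof.* Lemma 3.6 applies, so the support $\mathcal B$ of $\hat y$ lies in $\mathcal A(x_*)$. Let $J^{\mathcal B}$ consist of the corresponding columns of the constant matrix $J$. Then $z^{\mathcal B}=(J^{\mathcal B})^T(x_k+d-x_*)$ lies in the range of $(J^{\mathcal B})^T$. There are finitely many choices of $\mathcal B$, so $z^{\mathcal B}=(J^{\mathcal B})^Tu$ for some $u$ with $\|u\|\le C\|z^{\mathcal B}\|_1$.

We have $\|J\hat y\|\le C(\mu+v_k+\|d\|)$. Also, $\hat y^iz^i=|z^i|$ for $i\in\mathcal B\setminus S$, so

$$\|z^{\mathcal B}\|_1\le\hat y^Tz+2\sum_{i\in S}|z^i|\le|\hat y^Tz|+2\sqrt M\,v_k.$$

Consequently,

$$|\hat y^Tz|=|(J\hat y)^Tu|\le C(\mu+v_k+\|d\|)\big(|\hat y^Tz|+2\sqrt M\,v_k\big).$$

The factor $\mu+v_k+\|d\|$ is small, so

$$|\hat y^Tz|\le C(\mu+v_k+\|d\|)v_k\le C\xi_kv_k.\tag{3.5}$$

Substitution in (3.2) gives

$$\mu g_k^Td+2\theta\|d\|^2\le C(\mu+v_k+\|d\|)v_k.$$

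If $\mu=\mu_k$, this proves the first part of (3.4). If $\mu=0$, it gives $\|d\|\le Cv_k$, and the first part follows again.

For the second part, suppose first that $|S|\le M-1$. By (3.1) and (3.5),

$$h(z)=\chi(z,\hat y)+\hat y^Tz\le\big(2\kappa\sqrt{M-1}+C\xi_k\big)v_k.$$

Otherwise $|S|=M$ and $S=\mathcal A(x_*)$. The remaining constraints contribute nothing to $h(z)$, so

$$h(z)\le\sum_{i\in S}|z^i|\le\kappa\sqrt M\,v_k\le2\kappa\sqrt{M-1}\,v_k.$$

Since $\Delta l_k(d,0)=v_k-h(z)$, the proof is complete. ∎

We consider three alternative conditions at a feasible point $x_*$, where $M\ge|\mathcal A(x_*)|$ is an integer.

- **(C1)** $c$ is affine, $\tau\le1-\epsilon$, $M\ge2$, and $2\kappa\sqrt{M-1}<1$.
- **(C2)** The error bound holds at $x_*$, and $2\kappa\sqrt M<1-\epsilon$.
- **(C3)** The error bound holds at $x_*$, and the Gap Test is used.

**Lemma 3.8.** *Suppose that* (C1), (C2), *or* (C3) *holds at $x_*$. Then $\mu_{k+1}=\mu_k$ whenever $\mu_k+\|x_k-x_*\|$ is sufficiently small.*

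*Proof.* Suppose that $\mu_{k+1}<\mu_k$. We exclude both cases of Lemma 3.5, using that $\xi_k$ is small and $v_k>0$.

Under (C2), (3.1) and (3.3) with $w=\hat y$ show that every accurate triple has

$$\Delta l_k(d,\mu)\ge(1-2\kappa\sqrt M-C\xi_k)v_k>\epsilon v_k.$$

This contradicts $\Delta l_k(0,\mu_k)=0$ in case (a), and (2.4) in case (b).

Under (C3), use (3.3) with $w=y$. Case (a) gives $0\ge(\psi-C\xi_k)v_k$, which is false. In case (b), the Gap Test and (2.4) give

$$(1-C\xi_k)v_k\le(2-\epsilon)\Delta l_k(d',\mu_k)<\epsilon(2-\epsilon)v_k.$$

This is false because $\epsilon(2-\epsilon)<1$.

Under (C1), let $a:=(1-2\kappa\sqrt{M-1})/2>0$. By Lemma 3.7, every accurate triple has $\Delta l_k(d,0)\ge av_k$, which excludes case (a). In case (b), concavity of $\Delta l_k(\cdot,0)$ gives

$$\Delta l_k(\tau d'+(1-\tau)d'',0)\ge(1-\tau)\Delta l_k(d'',0)\ge\epsilon\Delta l_k(d'',0),$$

so $\tau_k\ge\tau$. Concavity also gives $\Delta l_k(d_k,0)\ge av_k$. By (3.4),

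$$\mu_kg_k^Td_k\le C\xi_kv_k\le(1-\beta)\Delta l_k(d_k,0).$$

Thus the first line of (2.2) applies and $\mu_{k+1}=\mu_k$, a contradiction. ∎

The global result now follows by compactness.

**Theorem 3.9.** *Let Assumption 3.1 hold. Suppose that every limit point of $\{x_k\}$ is feasible and satisfies* (C1), (C2), *or* (C3). *Then $\mu_k$ is eventually constant, and every limit point is a KKT point.*

*Proof.* Each reduction multiplies $\mu_k$ by at most $\delta$. If there were infinitely many, then $\mu_k\to0$, and the iterates at which they occur would have a limit point. This contradicts Lemma 3.8. Hence $\mu_k=\mu>0$ for large $k$. Since $r_k'\to0$, $Y$ is compact, and $\rho$ is continuous, every limit point $x_*$ satisfies $\rho(x_*,y,\mu)=0$ for some $y\in Y$. ∎

**Corollary 3.10.** *Let Assumption 3.1 hold, and let the constraints be affine and consistent. Suppose that at most $M$ constraints are active at each limit point, where $M\ge2$. If $\tau\le1-\epsilon$ and $\kappa<1/(2\sqrt{M-1})$, or if the Gap Test is used, then $\mu_k$ is eventually constant and every limit point is a KKT point.*

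*Proof.* It remains to show that each limit point $x_*$ is feasible. Since $r_k''\to0$, some $y\in Y$ satisfies $Jy=0$ and $\chi(c(x_*),y)=0$. For any feasible $x$, we then have $v(x_*)=y^Tc(x_*)=y^Tc(x)\le v(x)=0$. ∎

*Remark* 3.11. The radius in Lemma 3.8 depends on $f$ only through a local bound on $\|g\|$. The error bound is necessary for such a uniform statement.

Indeed, suppose it fails, and take $u_j\to x_*$ with $\operatorname{dist}(u_j,X)>jv(u_j)$. Ekeland's principle [11] gives a point $w_j$ within $\operatorname{dist}(u_j,X)/2$ of $u_j$ that minimizes $v+(2/j)\|\cdot-w_j\|$. Thus $w_j$ is infeasible, and some $y_j\in Y$ satisfies $\pi(c(w_j),y_j)=0$ and $\|J(w_j)y_j\|\le2/j$. Take the linear objective with gradient $-(j/2)J(w_j)y_j$, whose norm is at most one. At the iterate $(w_j,y_j,0,2/j)$, Scenario 1 reduces the penalty parameter.

### 3.2. Rate of convergence

We now consider a run that converges to a regular solution.

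**Assumption 3.12.** *The functions $f$ and $c$ are twice continuously differentiable, $x_k\to x_*\in X$, and $\mu_k=\mu$ for large $k$. The gradients $\nabla c^i(x_*)$, $i\in\mathcal A(x_*)$, are linearly independent. The multiplier $y_*$ with $\rho(x_*,y_*,\mu)=0$ satisfies $\|y_*\|_\infty<1$, and $\nabla^2(\mu f+y_*^Tc)(x_*)$ is positive definite on the critical cone.*

By Lemma 3.2 and linear independence, $y_k'\to y_*$. Hence, for large $k$, $r_k'$ is the norm of the usual KKT residual, whose components are $\mu g_k+J_ky_k'$, the values $c_k^i$ for $i\in\mathcal E$, and $\min\{-c_k^i,(y_k')^i\}$ for $i\in\mathcal I$. In particular, $\rho(x_k,0,0)\le r_k'$.

We use two standard consequences of second-order sufficiency. The distance to $x_*$ is locally bounded by a multiple of this residual [12]. Also, $x_*$ is a local minimizer of $\phi(\cdot,\mu)$ when $\|y_*\|_\infty<1$ [13]. Applying the latter fact after subtracting a small multiple of $\|x-x_*\|^2$ from $f$ gives quadratic growth. Thus, with

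$$G_k:=\phi(x_k,\mu)-\phi(x_*,\mu),\qquad D_k:=G_k-G_{k+1},$$

we have for large $k$ that $D_k\ge0$ and

$$\|x_k-x_*\|\le Cr_k',\qquad\|x_k-x_*\|^2\le CG_k,\qquad r_k''\le r_k'.\tag{3.6}$$

Only Scenarios 2–5 occur for large $k$.

**Lemma 3.13.** *Under Assumption 3.12, for large $k$,*

$$r_{k+1}'\le\kappa r_k'+C\min\{\sqrt{D_k},\,r_k'\}.\tag{3.7}$$

*In Scenarios 2–4, both $\Delta l_k(d_k,\mu)$ and $\Delta l_k(d',\mu)$ are at most $CD_k$.*

*Proof.* In Scenario 5, (3.7) follows from Test 3. Consider Scenarios 2–4, and let $\ell_k:=\max\{\|d'\|,\|d_k\|\}$. We claim that

$$\Delta l_k(d_k,\mu)\ge\beta\Delta l_k(d',\mu)\quad\text{and}\quad\Delta l_k(d_k,\mu)\ge\beta\epsilon\theta\ell_k^2.$$

This is clear in Scenarios 2 and 3. In Scenario 4 the penalty parameter is unchanged, so $\Delta l_k(d_k,\mu)\ge\beta\epsilon\Delta l_k(d'',0)$, and the claim follows from (2.4).

For $\alpha\in[0,1]$, Taylor's theorem and convexity of $h$ give

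$$\phi(x_k+\alpha d_k,\mu)\le\phi(x_k,\mu)-\alpha\Delta l_k(d_k,\mu)+C\alpha^2\|d_k\|^2.$$

Therefore $\alpha_k$ is bounded away from zero. This proves the last statement of the lemma and shows that $\ell_k\le C\sqrt{D_k}$. Lipschitz continuity, Test 1, and (3.6) give

$$r_{k+1}'\le\rho_k(d',y',\mu,H_k')+C\ell_k\le\kappa r_k'+C\ell_k.$$

It remains to show that $\ell_k\le Cr_k'$. Apply Lemma 3.3 to $(c_k+J_k^Td',y')$ and to $(c_k,y_k')$, obtaining $(\hat z,\hat y)$ and $(\tilde z,\tilde y)$. Let $u:=\hat y-\tilde y$. Both rounded pairs have zero gap, so $u^T(\hat z-\tilde z)\ge0$. By (3.1),

$$u^TJ_k^Td'\ge-2r_k'\|u\|\quad\text{and}\quad\|H_k'd'+J_ku\|\le Cr_k'.$$

Since $d'\to0$ and $r_k'\to0$, the vector $u$ is supported on $\mathcal A(x_*)$ for large $k$. Linear independence then gives $\|u\|\le C(r_k'+\|d'\|)$. Thus

$$2\theta\|d'\|^2\le d'^T(H_k'd'+J_ku)-u^TJ_k^Td'\le Cr_k'(r_k'+\|d'\|),$$

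so $\|d'\|\le Cr_k'$. In Scenario 4, the same argument applies to $(d'',y'')$ and $y_k''$, with $0$ in place of $\mu$. Both residuals are at most $r_k''\le r_k'$, so $\|d''\|\le Cr_k'$. ∎

The threshold enters through the next estimate.

**Lemma 3.14.** *Let Assumption 3.12 hold. Suppose either that*

(a) *no inequality is active at $x_*$ and $\kappa\sqrt M<1$, where $M:=|\mathcal E|$; or that*

(b) *the Gap Test is used.*

*Then $G_k\le C(D_k+r_k'^2)$ for all large $k$ in Scenarios 2–4.*

*Proof.* (a) Consider the feasibility pairs in Scenarios 3 and 4. Their residuals and the vectors $d''$ tend to zero, so linear independence gives $y''\to0$. With $z:=c_k+J_k^Td''$, it follows that $\pi^i(z,y'')=|z^i|$ for $i\in\mathcal E$ and large $k$. Hence $h(z)\le\kappa\sqrt M\,v_k$, that is, $\Delta l_k(d'',0)\ge(1-\kappa\sqrt M)v_k$. In each of Scenarios 2–4 we obtain

$$\Delta l_k(d_k,\mu)\ge\beta\epsilon(1-\kappa\sqrt M)v_k,$$

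so $v_k\le CD_k$ by Lemma 3.13. The gradient of $\mu f+y_*^Tc$ vanishes at $x_*$, and $y_*$ is supported on $\mathcal E$. Therefore $G_k\le2v_k+C\|x_k-x_*\|^2$, and (3.6) gives the claim.

(b) Let $L:=\mu f+y'^Tc$, so that $\phi(x_k,\mu)=L(x_k)+\chi(c_k,y')$ and $L(x_*)\le\phi(x_*,\mu)$. The preceding proof gives $\|d'\|\le Cr_k'$, and hence $\|\nabla L(x_k)\|\le Cr_k'$. By Taylor's theorem and (3.6), $L(x_k)-L(x_*)\le Cr_k'^2$. Finally, the Gap Test gives

$$\chi(c_k,y')=\chi(c_k+J_k^Td',y')+\Delta l_k(d',\mu)+\nabla L(x_k)^Td'\le2\Delta l_k(d',\mu)+Cr_k'^2.$$

Lemma 3.13 completes the proof. ∎

**Theorem 3.15.** *Let Assumptions 3.1 and 3.12 hold. Then $\phi(x_k,\mu)-\phi(x_*,\mu)=O(1/k)$ for every $\kappa\in(0,1)$. If condition* (a) *or* (b) *of Lemma 3.14 holds, then $x_k\to x_*$ R-linearly.*

*Proof.* Squaring (3.7) and using convexity gives $r_{k+1}'^2\le\kappa r_k'^2+C_1D_k$ for some $C_1>0$. Thus $\Psi_k:=C_1G_k+r_k'^2$ satisfies

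$$\Psi_{k+1}\le\Psi_k-(1-\kappa)r_k'^2.$$

Since $G_k\le C\|x_k-x_*\|\le Cr_k'$, we have $\Psi_k\le Cr_k'$. Hence $\Psi_{k+1}\le\Psi_k-\Psi_k^2/C$, which implies $\Psi_k=O(1/k)$.

For the second statement, use (3.7) to choose $\sigma>0$ and $\bar\kappa\in(0,1)$ such that

$$D_k\le\sigma r_k'^2\quad\Longrightarrow\quad r_{k+1}'\le\bar\kappa r_k'\ \text{ and }\ G_{k+1}\le G_k.$$

If instead $D_k>\sigma r_k'^2$, then one of Scenarios 2–4 occurs, and Lemma 3.14 gives $G_k\le CD_k$. In that case

$$G_{k+1}\le qG_k\quad\text{and}\quad r_{k+1}'\le C_2r_k'$$

for constants $q\in(0,1)$ and $C_2\ge1$. Choose $a>0$ with $qC_2^a<1$. In both cases, $G_k(r_k')^a$ is multiplied by at most $\max\{\bar\kappa^a,qC_2^a\}<1$. By (3.6), $\|x_k-x_*\|^{2+a}\le CG_k(r_k')^a$, and the result follows. ∎

## 4. Sharpness of the thresholds

We construct runs of iSQO without the Gap Test by listing the pairs that the solver returns. All Hessian approximations are multiples of $I$ with factor at least $2\theta$, so (2.1) holds and no shift is needed. A solver that proposes the listed pair, and returns the exact solution if asked to improve it, meets the assumptions of [7].

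### 4.1. Convergence to a nonoptimal point

One redundant inequality is enough to attain the threshold of Corollary 3.10.

**Theorem 4.1.** *Let $M\ge2$ and $1/(2\sqrt{M-1})<\kappa<1$, with the other constants arbitrary. For all sufficiently large $\Lambda$, iSQO has a run satisfying Assumption 3.1 on the linear program*

$$\min_{(u,t)\in\mathbb R^{M-1}\times\mathbb R}\ t\quad\text{s.t.}\quad\Lambda u=0,\quad-\Lambda e^Tu\le0,\quad-t\le0\tag{4.1}$$

*in which $\mu_k\to0$ and the iterates converge to a feasible nonoptimal point with $M$ active constraints. If $\delta\le1-\epsilon$ and $6\theta\le\epsilon\tau$, all Hessian approximations can be taken equal to $I$.*

*Proof.* **Constants.** Let $p:=M-1$, and choose $\sigma\in(0,1)$ with $(1+\sigma)/(2\sqrt p)<\kappa$. Take $\omega\ge6\theta/(\epsilon\tau)$. If $\delta\le1-\epsilon$, let $\bar\omega:=\omega$. Otherwise, also require $\omega\ge4\theta/\sigma$ and let $\bar\omega:=\sigma\omega/2$. In both cases $2\theta\le\bar\omega\le\omega$. We use $\omega I$ in even iterations and $\bar\omega I$ in odd ones. Take $\Lambda$ so large that

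$$\frac{1+\sigma}{2\sqrt p}+\frac{2\omega}\Lambda\le\kappa,\qquad\frac{4\theta}{\Lambda^2}\le\min\Big\{\frac{\epsilon\tau\sigma}4,\ \epsilon(1-\epsilon)\Big\}.\tag{4.2}$$

Define $s=s(\mu)$ by

$$\mu^2/\omega=\sigma(1+\epsilon\tau/2)\,s.\tag{4.3}$$

Choose $\mu_0\le(1-\delta)\bar\omega/4$ so small that $s(\mu)\le\frac12$ and $2s(\mu)\le\kappa\delta\mu$ for all $\mu\le\mu_0$. Start at $t_0=1$. The lengths of all $t$-components of the steps below sum to at most $2\mu_0/((1-\delta)\bar\omega)\le\frac12$. Thus $t\ge\frac12$ at every iterate and trial point. The last constraint always has multiplier zero and contributes to no residual.

**Two families of points.** Let $y_\circ:=(e,1,0)\in Y$, and note that $Jy_\circ=0$. With $e_1$ the first coordinate vector and $a\in(0,1]$, put

$$P(a):=\frac a\Lambda e_1,\qquad Q(a):=-\frac a{2p\Lambda}e.$$

Direct evaluation gives

$$\begin{aligned}u=P(a):&\qquad v=a,\quad\|\pi(c,0)\|=\|\pi(c,y_\circ)\|=a;\\ u=Q(a):&\qquad v=a,\quad\|\pi(c,y_\circ)\|=a/(2\sqrt p).\end{aligned}$$

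We show by induction that iteration $k=2j$ starts with $\mu_k=\mu:=\delta^j\mu_0$, $u=P(s)$, and $y_k'=y_k''=0$, where $s=s(\mu)$. The $u$-component of each step below has norm at most $2s/\Lambda$. Both $r_k'$ and $r_k''$ remain positive, so the algorithm neither stops nor enters Scenario 1. Since the problem is linear, the line search always accepts $\alpha_k=1$.

**Even iterations.** Here $r_k''=s$. The solver returns two pairs, both with multiplier $y_\circ$:

- $d'$ moves $u$ to $Q((1+\sigma)s)$ and changes $t$ by $-\mu/\omega$;
- $d''$ moves $u$ to $Q((1-\tau\sigma)s)$ and leaves $t$ unchanged.

The $t$-components of both residuals vanish. By (4.2), both residuals are at most

$$\frac{(1+\sigma)s}{2\sqrt p}+\frac{2\omega s}{\Lambda}\le\kappa r_k''.$$

By (4.3), the model reductions are

$$\Delta l_k(d',0)=-\sigma s,\qquad\Delta l_k(d',\mu)=\tfrac12\epsilon\tau\sigma s,\qquad\Delta l_k(d'',0)=\tau\sigma s.$$

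Moreover,

$$\theta\|d'\|^2\le\frac{3\theta\sigma s}{2\omega}+\frac{4\theta s^2}{\Lambda^2}\le\tfrac12\epsilon\tau\sigma s,\qquad\theta\|d''\|^2\le\tau\sigma s.$$

The multiplier conditions in Test 2 hold because $\|y_\circ\|_\infty=1$ and $g_k^Td'<0$. Thus Tests 1, 2, and 4 hold. Test 3 fails because $\rho(x_k,y_\circ,\mu)=(\mu^2+s^2)^{1/2}=r_k'$.

The model reductions exclude Scenarios 2 and 3. The solver returns the same pairs in stage 3, and Scenario 4 occurs. Since $\Delta l_k(\cdot,0)$ is affine on the segment from $d''$ to $d'$,

$$\tau_k=\frac{(1-\epsilon)\tau}{1+\tau}<\tau,\qquad\Delta l_k(d_k,\mu)\ge\Delta l_k(d_k,0)=\epsilon\tau\sigma s.$$

Therefore (2.2) gives $\mu_{k+1}=\delta\mu$. The new point has $u=Q(\bar v)$, where $\bar v:=(1-\epsilon\tau\sigma)s\ge(1-\epsilon)s$.

**Odd iterations.** Now let $k=2j+1$, keeping the same $\mu$ and $s$. The $t$-component of the residual shows that $r_k'\ge\delta\mu$. The solver returns $y'=0$ and the step $d'$ that moves $u$ to $P(\delta^2s)$ and changes $t$ by $-\delta\mu/\bar\omega$. Its residual is at most

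$$\delta^2s+2\bar\omega s/\Lambda\le2s\le\kappa r_k'.$$

Let $T:=\delta^2\mu^2/\bar\omega$. If $\delta\le1-\epsilon$, then $(1-\epsilon)\bar v\ge\delta^2s$. Otherwise, (4.3) gives $T\ge2\delta^2s$. In either case,

$$\Delta l_k(d',\delta\mu)=\bar v-\delta^2s+T\ge\epsilon\bar v+T/2\ge\theta\|d'\|^2,$$

where the last inequality uses (4.2) and $\bar\omega\ge2\theta$. Thus Scenario 2 occurs.

At $u=P(\delta^2s)$, the multipliers $0$ and $y_\circ$ have equal residuals, so $y_{k+1}''=0$. Since $s(\delta\mu)=\delta^2s$, the induction is complete.

The iterates converge to $(0,t_\infty)$ with $t_\infty\ge\frac12$, whereas the solution of (4.1) is $(0,0)$. ∎

The values $\theta=10^{-8}$, $\epsilon=0.1$, $\tau=10^{-3}$, and $\delta=0.2$ used in [7] satisfy both $\tau\le1-\epsilon$ and the conditions for identity Hessians. For the forcing terms $0.5$, $0.1$, and $0.01$ tested there, Theorem 4.1 applies with $M=3$, $27$, and $2502$, respectively. Along this run $r_k'\to0$ and $v_k\to0$, so the optimality tolerance [7, (4.1a)] is eventually met.

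A change of norm does not remove the restriction on $\kappa$. If residuals are measured in the $\ell_q$-norm, the same construction works whenever $2\kappa(M-1)^{1-1/q}>1$. For the $\ell_1$-norm, this includes every $\kappa>\frac12$.

### 4.2. Sublinear convergence

Finally, neither requirement in condition (a) of Lemma 3.14 can be dropped, and the rate $O(1/k)$ in Theorem 3.15 is attained.

**Theorem 4.2.** *Let $\omega\ge2\theta$, and consider either of the convex quadratic programs*

(a) $\min\ \omega t^2$ *s.t.* $u=0$, *where $u\in\mathbb R^M$ and $1/\sqrt M\le\kappa<1$;*

(b) $\min\ \omega t^2+u/2$ *s.t.* $-u\le0$, *where $u\in\mathbb R$ and $0<\kappa<1$.*

*Then iSQO has a run satisfying Assumptions 3.1 and 3.12, with $\mu_k=1$ and $H_k'=H_k''=\omega I$, in which $k\|x_k-x_*\|$ and $k\big(\phi(x_k,1)-\phi(x_*,1)\big)$ have positive limits.*

*Proof.* The solution is $x_*=0$, with $y_*=0$ in (a) and $y_*=\frac12$ in (b). In both cases the critical cone is the $t$-axis, so the solution is regular. Let $a:=1$ in (a) and $a:=\frac12$ in (b). Put

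$$B:=\frac1{\kappa\omega},\qquad K:=2\theta+\frac{8\omega B^2}{1-\eta},\qquad s_{k+1}:=s_k-Ks_k^2,$$

where $s_0>0$ is sufficiently small. Then $s_k$ decreases and $ks_k\to1/K$. We show that

$$u_k=s_ke_1,\qquad t_k=(-1)^kBs_k,\qquad y_k'=y_*,\qquad y_k''=0$$

defines a run, which proves the theorem.

The solver returns $d':=x_{k+1}-x_k$ and $y':=y_*$. Its residual is at most

$$s_{k+1}+\omega(1+B)Ks_k^2\le2s_k=2\kappa\omega|t_k|\le\kappa r_k'.$$

Also,

$$\Delta l_k(d',1)=2\omega B^2s_k(s_k+s_{k+1})+aKs_k^2,\qquad\|d'\|^2=B^2(s_k+s_{k+1})^2+K^2s_k^4.$$

Since $\omega\ge2\theta$ and $s_k$ is small, Test 1 holds. The actual decrease of $\phi(\cdot,1)$ along $d'$ is at least $aKs_k^2$. By the choice of $K$,

$$aKs_k^2\ge\eta(4\omega B^2+aK)s_k^2\ge\eta\Delta l_k(d',1),$$

so the unit step is acceptable.

In (b), $v_k=0$, so Scenario 2 occurs and $y_{k+1}''=0$.

In (a), $v_k=r_k''=s_k$, and Scenario 2 fails for small $s_k$. Let $d''$ move $u$ to $(s_k/M)e$ and leave $t$ unchanged. Let $y''$ be $-\omega$ times the $u$-component of $d''$. The residual of this pair is exactly $s_k/\sqrt M\le\kappa r_k''$, and

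$$\theta\|d''\|^2\le\theta s_k^2\le\Delta l_k(d',1).$$

Thus Test 4 holds. Since $\Delta l_k(d'',0)=0$, Scenario 3 occurs. Finally, $\rho(x_{k+1},y'',0)\ge s_{k+1}=\rho(x_{k+1},0,0)$, so $y_{k+1}''=0$. ∎

## 5. Conclusion

The forcing term of iSQO cannot be chosen independently of the number of active constraints. Under the assumptions of section 3, the threshold for reaching KKT points with affine constraints is $1/(2\sqrt{M-1})$. The threshold for linear convergence at regular solutions with equality constraints is $1/\sqrt M$. The Gap Test removes both restrictions, gives KKT limit points under the error bound, and gives a linear rate at regular solutions with active inequalities.

Two questions remain. We have not decided the boundary case $\kappa=1/(2\sqrt{M-1})$. For nonlinear constraints satisfying the error bound, we have only located the threshold between $(1-\epsilon)/(2\sqrt M)$ and $1/(2\sqrt{M-1})$. The examples describe the worst behavior that the termination tests permit, and a particular subproblem solver may do better.
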